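# The Value of a Common Clock in Uncoordinated Updating

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors without feedback send updates to a monitor over an unreliable collision channel. We use the infinite-user Poisson model, with independent transmission times of finite variance. A common clock allows any deterministic time-varying Poisson intensity of finite average load, including slotted operation. We ask how much this can reduce the age of information. For exponential transmission times, the reduction is less than 0.73 mean transmission times, and a constant rate is exactly optimal when the reception probability is sufficiently small. We then consider the individual age in the limit of many sources. A clock gives no gain if the transmission time has a decreasing failure rate, and a strict gain if its density vanishes at zero. In the gamma and Weibull families, the exponential law is therefore the threshold. The gain factor is always less than $e$, and this constant is the best possible.

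## I. Introduction

Consider transmit-only sensors that share a channel to a monitor. They cannot hear one another, but they could keep a common time reference. For fixed-length packets, such a clock permits slots, which double the ALOHA throughput [2], [3].

Yates and Kaul [1] derived the age of information (AoI) of unslotted Poisson updating with exponential transmission times. They found it larger than the age of slotted ALOHA. The two systems in that comparison differ in two ways, however: the slotted system has a clock, and its transmission times are deterministic. This work isolates the first difference. *If the transmission times stay random, what is a clock worth?*

Earlier analyses fix the timing structure. The throughput of constant-rate ALOHA with variable packet lengths is given in [4], and pure and slotted operation with multipacket reception are compared in [5]. AoI without feedback has been optimized on slotted channels with one-slot packets [6]–[8]. A global clock has also been studied for slotted contention resolution [9]. The closest analogue of our converse results is [10], where a constant inflow beats every periodic inflow to a linear system with a bottleneck entrance. To our knowledge, the collision channel with random transmission times has not been optimized over all Poisson intensities, for either age or throughput.

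### A. System Model

Transmission times are independent copies of $S>0$, with $\mathsf E S=1$ and $\mathsf ES^2<\infty$. Write
$$F(s)=\Pr(S\le s),\qquad \bar F=1-F,\qquad L(\rho)=\mathsf Ee^{-\rho S}.$$

A *schedule* is a deterministic measure $\Lambda$ on $[0,\infty)$ with $\Lambda([0,T])=O(T)$. Updates start as a Poisson process with mean measure $\Lambda$, and the channel is initially idle. Atoms of $\Lambda$ are allowed and represent slots. The system of [1] has $\Lambda(dt)=\rho\,dt$.

An update that starts at time $a$ has time stamp $a$ and occupies $[a,a+S)$. It is *collision-free* if this interval meets no other. Each collision-free update is received independently with probability $p$. The age $\Delta(t)$ is the time since the newest received time stamp, with $\Delta(0)=0$. Let $K_T$ count the collision-free updates completed by time $T$. The average age and the throughput are
$$\Delta(\Lambda,p)=\limsup_{T\to\infty}\frac1T\int_0^T\mathsf E\Delta(t)\,dt,\qquad \Theta(\Lambda)=\limsup_{T\to\infty}\frac{\mathsf EK_T}{T}.$$
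Let $\Delta_{\rm clock}(p)$ be the infimum of the age over all schedules, and $\Delta_{\rm const}(p)$ the infimum over constant rates.

As in [1], $p=P_c$ gives the *system age* on a channel with success probability $P_c$. Taking $p=P_c/N$ gives the *individual age* of one of $N$ identical Poisson sources. Assigning separate slots to named sensors is outside this model.

### B. Paper Summary

Section II treats exponential transmission times. It shows that the lower bound of [1], at its best load, holds for every schedule. It also shows that a constant rate is exactly optimal for small $p$. Section III treats general transmission times in the many-source limit. It gives conditions under which a clock does and does not help, and finds the supremum of the gain. Section IV lists open issues. The longer calculations are in the Appendix.

## II. Average System Age

In this section, $S$ is exponential.

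### A. Age Balance Equations

Suppose first that $\Lambda$ has a continuous density $\lambda$. The number of active transmitters is Poisson with mean $m(t)$, where $m'=\lambda-m$ and $m(0)=0$. Define
$$A(t)=\mathsf E\Delta(t),\qquad U(t)=\mathsf E[\Delta(t)\mid\text{idle at }t].$$

An update that starts at $s$ and is received must have found the channel idle. It lowers the age by $\Delta(s)$. The expected rate of age reduction is therefore
$$r(t)=p\int_0^t\lambda(s)e^{-m(s)}U(s)\,e^{-(t-s)-\int_s^t\lambda}\,ds .$$
With $Z=re^m/p$, this gives
$$A'=1-r,\qquad Z'=\lambda U-(1+m)Z. \tag{1}$$

A reception at time $s$ leaves the channel idle. The channel is then idle at $t>s$ with probability $\exp(-m(t)+m(s)e^{s-t})$. Since $\Delta(t)$ equals $\Delta(0)+t$ minus all earlier reductions,
$$U=A-D,\qquad D(t)=\int_0^t r(s)\bigl(e^{m(s)e^{s-t}}-1\bigr)\,ds\ge0. \tag{2}$$

At a constant rate $\rho$, these quantities are bounded and $m\to\rho$. Time averaging (1) and (2) recovers the age of [1, Theorem 2] in the form
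$$\frac{\Delta_1(\rho)}{p}+\Phi(\rho),\qquad \Delta_1(\rho)=\Bigl(1+\frac1\rho\Bigr)e^\rho,\qquad \Phi(\rho)=\sum_{k\ge1}\frac{\rho^k}{k\,k!}. \tag{3}$$
The minimum of $\Delta_1$ is $\Delta_1^*=e^\phi/\phi^2\approx4.857$, attained at $\phi=(\sqrt5-1)/2$.

### B. Analysis of Arbitrary Schedules

The variable $m-Z/A$ does not change under an impulse in $\lambda$, except through the nonnegative term $D$. This allows a bound that is uniform over schedules. The Appendix obtains it by the storage function method [11].

**Theorem 1.** *Let $S$ be exponential.*

*(a) For every $p\in(0,1]$,*
$$\frac{\Delta_1^*}{p}\le\Delta_{\rm clock}(p)\le\Delta_{\rm const}(p)<\frac{\Delta_1^*}{p}+0.73.$$

*(b) There is a $p_0>0$ such that $\Delta_{\rm clock}(p)=\Delta_{\rm const}(p)$ for all $p\le p_0$.*

By (b), the optimized age of [1] is the exact minimum individual age over all schedules once $N\ge1/p_0$.

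At $p=1$, the best constant rate gives age $5.513$, while slotted ALOHA with unit-length packets gives $\frac12+e\approx3.218$ [1]. By (a), no schedule with exponential transmission times goes below $4.857$. A clock alone thus closes less than 30% of the gap between the two systems.

## III. Individual Age Analysis

We now allow a general law for $S$. Define the *clock gain*
$$G=\lim_{p\to0}\frac{\Delta_{\rm const}(p)}{\Delta_{\rm clock}(p)}.$$
This is the factor by which a clock lowers the individual age as $N\to\infty$.

Call a schedule *regular* if it has a continuous, positive, periodic density $\lambda$. Write $\langle\cdot\rangle$ for the average over a period. In the periodic steady state, an update starting at $t$ finds the channel idle with probability $e^{-m(t)}$, and avoids later updates with probability $\psi(t)$, where
$$m(t)=\int_0^\infty\bar F(s)\lambda(t-s)\,ds,\qquad \psi(t)=\mathsf E\,e^{-\int_t^{t+S}\lambda}.$$
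These events are independent, so
$$\Theta(\lambda)=\langle\lambda e^{-m}\psi\rangle. \tag{4}$$

For constant rates, (4) is the classical expression $\rho e^{-\rho}L(\rho)$ [4]. Let $\Theta_0$ be its maximum, and let $\Theta^*=\sup_\Lambda\Theta(\Lambda)$. The following reduction is proved in the Appendix.

**Lemma 1.** *The supremum $\Theta^*$ is approached by regular schedules. Every schedule satisfies*
$$\Delta(\Lambda,p)\ge\frac{1/p-1/2}{\Theta(\Lambda)},$$
*and every regular schedule satisfies $p\,\Delta(\Lambda,p)\to1/\Theta(\Lambda)$ as $p\to0$. Consequently $G=\Theta^*/\Theta_0$.*

In Sections III-A and III-B, $\rho$ is an optimal constant rate and $L=L(\rho)$. The first-order condition is
$$\rho\,\mathsf E[Se^{-\rho S}]=(1-\rho)L. \tag{5}$$
Chebyshev's association inequality gives $\mathsf E[Se^{-\rho S}]\le L$, so $\frac12\le\rho<1$.

### A. Decreasing Failure Rate

The law of $S$ has a *decreasing failure rate* (DFR) if $\ln\bar F$ is convex on $[0,\infty)$. It then has a density $f=h\bar F$ with nonincreasing hazard rate $h$. All mixtures of exponentials are DFR.

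**Theorem 2.** *If $S$ is DFR, then $\Theta(\Lambda)\le\Theta_0$ for every schedule. Hence $G=1$.*

*Proof.* By Lemma 1, we may take $\lambda$ regular, with period $T_0$. We derive one averaging law for earlier updates and one for later updates. A pointwise inequality then joins them.

*Earlier updates.* We claim that
$$\langle\lambda/m\rangle\le1. \tag{6}$$
Kaluza's theorem [12] states that if $(b_k)$ is positive and log-convex with $b_0=1$, then
$$\frac1{\sum_{k\ge0}b_kz^k}=1-\sum_{k\ge1}g_kz^k\quad\text{with all }g_k\ge0 .$$
Take $\delta=T_0/n$, $b_k=\bar F(k\delta)$, $a_j=\delta\lambda(j\delta)$ and $m_j=\sum_kb_ka_{j-k}$. Then $a_j=m_j-\sum_kg_km_{j-k}$.

The sequence $(m_j)$ has period $n$. By the AM–GM inequality, the average of $m_{j-k}/m_j$ over a period is at least $1$. Thus
$$\frac1n\sum_{j=1}^n\frac{\lambda(j\delta)}{m_j}\le\frac{1-\sum_kg_k}{\delta}=\frac1{\delta\sum_kb_k}\le1 .$$
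As $n\to\infty$, $m_j-m(j\delta)\to0$ uniformly, and (6) follows.

*Later updates.* Define $\tau_t(v)$ by $\int_t^{t+\tau_t(v)}\lambda=v$. Let $\ell$ be the inverse of $t\mapsto\int_0^t\lambda$, and let $M=\int_0^{T_0}\lambda$. Since $\ell(u+M)=\ell(u)+T_0$,
$$\int_0^{T_0}\lambda(t)\tau_t(v)\,dt=\int_0^M[\ell(u+v)-\ell(u)]\,du=vT_0 .$$
Let $V$ be a unit exponential variable. Put $\sigma=V/\rho$ and $Y(t)=\mathsf E[f(\sigma)\tau_t(V)]\ge0$. By (5), $\mathsf E[\sigma f(\sigma)]=(1-\rho)L$. Therefore
$$\langle\lambda Y\rangle=\mathsf E[Vf(\sigma)]=\rho(1-\rho)L. \tag{7}$$

The wait for the next start after $t$ is distributed as $\tau_t(V)$, so $1-\psi=\mathsf E\bar F(\tau_t(V))$. Log-convexity gives $\bar F(\tau)\ge\bar F(\sigma)e^{-h(\sigma)(\tau-\sigma)}$. Apply Jensen's inequality with the probability weight $\bar F(\sigma)/(1-L)$ to get
$$Y\ge(1-\rho)L+(1-L)\ln\frac{1-L}{1-\psi}.$$
For any real $d$, we have $\ln\frac{1-L}{1-\psi}\ge d+1-e^d\frac{1-\psi}{1-L}$. Hence
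$$e^d\psi-Y\le e^d-1-d+L(\rho+d). \tag{8}$$

*Pointwise inequality.* We show that, at every $t$,
$$e^{\rho-m}\psi\le\frac{\rho^2L}{m}+Y. \tag{9}$$
Let $\rho'>1$ solve $\rho'e^{-\rho'}=\rho e^{-\rho}$.

If $m\ge\rho'$, then $e^{\rho-m}\le\rho/m\le1$. Inequality (8) with $d=0$ gives $\psi\le\rho L+Y$, and (9) follows.

If $m\le\rho'$, use (8) with $d=\rho-m$. Since $\rho^2/m-(\rho+d)=d^2/m$, it suffices to prove
$$\chi(m):=\frac{m(e^d-1-d)}{d^2}\le L .$$
Taylor's formula gives $\chi(m)=\mathsf E\,k(V/m)$, where $k(s)=(1-s)^+e^{\rho s}$. The function $k$ is nonincreasing because $\rho<1$. So $\chi$ is nondecreasing, and
$$\chi(m)\le\chi(\rho')=\frac{\rho'-1}{\rho'-\rho}\le\frac1{1+\rho}.$$
The last step is equivalent to $\rho\rho'\le1$. This holds because the logarithmic mean of $\rho$ and $\rho'$ equals $1$ and dominates their geometric mean.

It remains to check that $L\ge1/(1+\rho)$. By log-convexity, $\bar F(s)-e^{-s}$ changes sign at most once, from negative to positive, and its integral is zero. Hence
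$$1-L=\rho\int_0^\infty e^{-\rho s}\bar F(s)\,ds\le\frac{\rho}{1+\rho}.$$
This proves (9).

Multiply (9) by $\lambda e^{-\rho}$ and average. By (4), (6) and (7),
$$\Theta(\lambda)\le e^{-\rho}\bigl[\rho^2L+\rho(1-\rho)L\bigr]=\Theta_0 . \qquad\blacksquare$$

### B. Rare Short Transmissions

A clock does help when very short transmissions are rare. The proof uses a second-order frequency test of the kind used in periodic control [13].

**Theorem 3.** *If $F(s)/s\to f_0\le1/11$ as $s\downarrow0$, then $G>1$.*

*Proof.* Take $\lambda(t)=\rho+\epsilon\cos\omega t$ with $\omega\ne0$. Let $S'$ be an independent copy of $S$. Then
$$m(t)+\int_t^{t+s}\lambda=\rho(1+s)+\epsilon\operatorname{Re}(e^{i\omega t}k_s),\qquad k_s=\frac{e^{i\omega s}-\mathsf Ee^{-i\omega S'}}{i\omega}.$$
The $k_s$ are bounded, so expanding (4) gives
$$\Theta(\lambda)=\Theta_0+\frac{\epsilon^2e^{-\rho}}{4\omega^2}\,Q(\omega)+O(\epsilon^3),$$
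where
$$
\begin{aligned}
Q(\omega)&=\omega^2\,\mathsf E\bigl[e^{-\rho S}(\rho|k_S|^2-2\operatorname{Re}k_S)\bigr]\\
&\ge\mathsf E\bigl[e^{-\rho S}\bigl(\rho-2\rho\cos\omega(S+S')-2\omega\sin\omega S-2\omega\sin\omega S'\bigr)\bigr].
\end{aligned}
$$

Average over a centered Gaussian $\omega$ of variance $R^2$, and let $R\to\infty$. The cosine term tends to zero. The average of $\omega\sin\omega s$ is $\kappa_R(s)=R^2se^{-R^2s^2/2}\ge0$. Integration by parts and dominated convergence give
$$\mathsf E\kappa_R(S)=\int_0^\infty(v^2-1)e^{-v^2/2}\,R\,F(v/R)\,dv\to f_0 .$$
So the averaged $Q$ has lower limit at least $\rho L-2(1+L)f_0$. This is positive, because $L\ge e^{-\rho}$ and $\rho\in[\frac12,1)$ imply
$$\frac{\rho L}{2(1+L)}\ge\frac{\rho}{2(1+e^\rho)}\ge\frac1{4(1+\sqrt e)}>\frac1{11}.$$
Thus $Q(\omega)>0$ for some $\omega\neq0$, and a small $\epsilon$ gives $\Theta(\lambda)>\Theta_0$. $\blacksquare$

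Gamma and Weibull laws are DFR when the shape parameter is at most $1$. Otherwise they have $f_0=0$. Hence, *in these two families, a clock reduces the limiting individual age if and only if the shape parameter exceeds $1$.* The exponential model of [1] lies exactly on the boundary. Adding a header of any fixed positive length to an exponential transmission time also makes $G>1$.

### C. The Largest Possible Gain

The classical factor of two is not the largest benefit that a clock can provide.

**Theorem 4.** *For every law of $S$ in the model, $\Theta^*\le\mathsf Ee^{-S}$ and $G<e$. The supremum of $G$ over these laws is $e$.*

*Proof.* Take a regular schedule, and condition on the past at time $0$ or at the end of a busy period. Let $I$ be the wait for the next start, $S$ the duration of that update, and $J$ the time from that start to the following one. The next busy period contains one collision-free update if $J\ge S$, and none otherwise.

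Fix $s>0$. Divide the future into cells of length $s$, with Poisson means $a_0,a_1,\dots$, and put $\pi_k=\Pr(I\ge ks)$. The event $J\ge s$ requires exactly one start in the first nonempty cell. So
$$\Pr(J\ge s)\le\sum_k\pi_ka_ke^{-a_k}.$$
The inequality $a\le e^{a-s}-1+s$ can be written as
$$ae^{-a}\le e^{-s}(1-e^{-a})+s\,c(s)e^{-a},\qquad c(s)=\int_0^1(1-e^{-sv})\,dv .$$
Now $\sum_k\pi_k(1-e^{-a_k})=1$ and $s\sum_k\pi_ke^{-a_k}\le\mathsf EI$. Thus
$$\Pr(J\ge s)\le e^{-s}+c(s)\,\mathsf EI .$$
Since $c$ is concave, $\mathsf Ec(S)\le c(1)=e^{-1}\le L(1)$. Averaging over $S$ yields
$$\Pr(J\ge S)\le L(1)\,\mathsf E[I+S].$$

Sum this over the idle periods that begin before $T$. The total of the terms $I+S$ is at most the time of the first start after $T$, plus the last duration $S$. The first has mean $T+O(1)$. The second has mean $O(\sqrt T)$, since its square is at most the sum of all the squared durations involved. Hence $\Theta^*\le L(1)$.

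The function $\rho e^{-\rho}L(\rho)$ has negative derivative at $\rho=1$. So $\Theta_0>L(1)/e$, and $G<e$.

For sharpness, note that $G$ does not depend on the time unit. Let $S=1$ with probability $b$, and $S=\epsilon$ otherwise. A constant rate has throughput at most $\max_\lambda\lambda e^{-\lambda b}=1/(eb)$.

Now use a schedule of period $1+\eta$ that spreads mass $M/b$ uniformly over the first $\eta$ time units of each period. No update extends into the next period. In each period, the number of short updates before the first long one has mean $(1-b)(1-e^{-M})/b$. All of them are collision-free once $\epsilon$ is below the smallest gap between starts. By Fatou's lemma,
$$\liminf_{\epsilon\to0}G\ge\frac{e(1-b)(1-e^{-M})}{1+\eta}.$$
Let $b,\eta\to0$ and $M\to\infty$. $\blacksquare$

For $S\equiv1$, slotted ALOHA attains the bound $\Theta^*\le1/e$, so $G=2$.

## IV. Conclusion

In the many-source Poisson model, the value of a clock depends on the transmission time law. There is no gain for DFR laws, a factor of two for fixed lengths, and a factor approaching $e$ for suitable mixtures of short and long updates. For exponential transmission times, the constant-rate system of [1] is within $0.73$ of optimal for every $p$, and exactly optimal for small $p$.

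We have not computed the threshold $p_0$ in Theorem 1(b), and whether one can take $p_0=1$ remains open. Theorems 2 and 3 also leave some laws unclassified, such as the uniform law on $(0,2)$.

## Appendix

### Proof of Theorem 1

The upper bound in (a) follows from (3), since $\Phi(\phi)<0.73$.

*Reductions.* We may take the initial age to be $e/p$. This adds $(e/p)\Pr(\text{no reception by }t)$ to $A(t)$. If that probability does not tend to zero, the average age is infinite anyway.

The lower bounds on $\int_0^TA\,dt$ obtained below are uniform over continuous densities. They extend to any schedule as follows. Delay each start by an independent amount in $[0,\delta]$ with a smooth density, and let $\delta\to0$. Almost surely no ending time equals a starting time, so $\int_0^T\Delta(t)\,dt$ converges boundedly.

*Change of variables.* Let $B(t)$ be continuously differentiable, with $0\le B\le D$ and $B'\le1$. Define
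$$\alpha=pA,\quad W=A-B,\quad \zeta=Z/W,\quad x=m-\zeta,\quad y=\zeta e^{-m}.$$
Then $r=pWy$, and $g:=W'/W=(1-B')/W-py$. Since $0<U\le W$, (1) gives
$$x'\ge\zeta^2+x\zeta-x+g\zeta. \tag{10}$$
As $g\ge-\zeta$, we have $x'\ge(\zeta-1)x$. Since $x(0)=0$, it follows that $x\ge0$. Hence $y\le1/e$ and $\alpha'\ge p(1-\alpha/e)$, so $\alpha\ge e$.

Put $a=e^{\phi^3-x}\in(0,1.267)$ and
$$c_1=\frac{1-r}{\alpha},\qquad c_2=\frac{a^2}{\phi}\bigl(\zeta^2+x\zeta-x+g\zeta\bigr).$$
Then $c_1=(\ln\alpha)'/p$, and $c_2\le-(a^2)'/(2\phi)$ by (10). Thus
$$\int_0^Tc_1\,dt\le\frac{\ln(1+T)}p,\qquad\int_0^Tc_2\,dt\le2. \tag{11}$$

*Two inequalities.* Let
$$\xi=x-\phi^3,\quad \eta=\zeta-\phi^2,\quad u=1-a,\quad v=a\eta/\phi .$$
We have $\Delta_1^*y=a(1+\eta/\phi^2)e^{-\eta}$. Also $e^\eta(1+\eta/\phi)\ge(1+\eta)(1+\eta/\phi)\ge1+\eta/\phi^2$. Therefore
$$1-\Delta_1^*y\ge u-v. \tag{12}$$

Next, $\zeta^2+x\zeta-x=\eta+\eta^2+\xi\eta-\phi\xi$. Put $q=u-a\xi=1-(1+\xi)e^{-\xi}$. Then $q\ge0$, and $q\le u^2$ because $\xi\ge u$. Direct substitution gives
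$$
\begin{aligned}
u-v+\frac{a^2}{\phi}(\zeta^2+x\zeta-x)&=u^2+\phi v^2+q(a-v)\\
&\ge u^2+\phi v^2-u^2v^+ .
\end{aligned}\tag{13}
$$

*Part (a).* Take $B=0$, so that $c_1=1/\alpha-y$ and $g=pc_1$. Let $\epsilon=p\phi/\Delta_1^*<0.128$ and
$$H=\alpha+(1-\epsilon)(\Delta_1^*)^2c_1+\Delta_1^*c_2 .$$
By (11), it suffices to prove that $H\ge\Delta_1^*$.

The total coefficient of $c_1$ in $H$ is $(\Delta_1^*\omega)^2$, where
$$\omega^2=1+\epsilon w,\qquad w=\frac{a^2\zeta}{\phi^2}-1=\frac a\phi\,v-(1+a)u\ge-1 .$$
We have $\alpha+(\Delta_1^*\omega)^2/\alpha\ge2\Delta_1^*\omega$. Also $(\omega-1)^2=\epsilon^2w^2/(\omega+1)^2\le0.005w^2$. With (12) and (13), these give
$$\frac H{\Delta_1^*}-1\ge u^2+\phi v^2-u^2v^+-\bigl[\epsilon(v-u)w+0.005w^2\bigr].$$
The bracket equals $P_1v^2-P_2uv+P_3u^2$, with $P_i\ge0$.

- If $u\ge0$, then $a\le1$, so $P_1\le0.221$, $P_2\le0.5$ and $P_3\le0.276$. The right side is at least $0.72u^2+0.39v^2-|uv|\ge0$.
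- If $u<0$, then $|u|<0.27$, and $P_1\le0.284$, $P_2\le0.6$ and $P_3\le0.317$. The right side is at least $0.68u^2+0.33v^2-0.87|uv|\ge0$.

This proves (a).

*Part (b).* Let $\bar r=\min(r,1.05)$ and $\bar m=\min(m,0.65)$, and take
$$B(t)=\int_0^t\bar r(s)\bigl(e^{\bar m(s)e^{s-t}}-1\bigr)\,ds .$$
Then $0\le B\le D$ and $B'\le1.05(e^{0.65}-1)<1$. The pair $b=(B,B')$ stays in a fixed bounded box. Define
$$c_3=B-\bar r\,\Phi(\bar m),\qquad c_4=B'.$$
Both have integrals over $[0,T]$ that are bounded uniformly in $T$ and in the schedule. Below, $c$ and $C$ denote positive absolute constants.

Regard the $c_i$ as functions of $p$, $z=(\alpha,x,\zeta)$ and $b$, through
$$r=(\alpha-pB)y,\qquad g=\frac{p(1-B')}{\alpha-pB}-py .$$
These formulas also make sense at $p=0$. There, set $H_0=\alpha+(\Delta_1^*)^2c_1+\Delta_1^*c_2$. By (12), (13) and $|u|<1$,
$$H_0-\Delta_1^*\ge\frac{(\alpha-\Delta_1^*)^2}{\alpha}+\frac{\Delta_1^*}4(u^2+v^2). \tag{14}$$
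So $H_0$ depends only on $z$, and has a nondegenerate minimum at $z_0=(\Delta_1^*,\phi^3,\phi^2)$. The truncations in $\bar r$ and $\bar m$ are inactive for $z$ near $z_0$ and small $p$.

Near $z_0$, the equations $c_1=\dots=c_4=0$ describe the curve of constant-rate steady states:
$$z=\Bigl(\Delta_1(\rho)+p\Phi(\rho),\ \frac{\rho^2}{1+\rho},\ \frac{\rho}{1+\rho}\Bigr),\qquad b=(\Phi(\rho),0).$$
On this curve, $\alpha$ has minimum $\alpha_p=p\Delta_{\rm const}(p)$. Call the minimizer $(z_p,b_p)$ and its rate $\rho_p$. These are smooth in $p$, because $\Delta_1''(\phi)>0$.

The four gradients of the $c_i$ are independent at $(z_0,b_0)$ when $p=0$, since their Jacobian in $(\alpha,\zeta,B,B')$ is nonsingular. So there are Lagrange multipliers $\gamma_i(p)$, smooth in $p$, such that
$$H_p=\alpha+\sum_{i=1}^4\gamma_i(p)\,c_i$$
has a critical point at $(z_p,b_p)$ with value $\alpha_p$. By (14), $\gamma(0)=((\Delta_1^*)^2,\Delta_1^*,0,0)$. In particular, $\gamma_1,\gamma_2>0$ for small $p$.

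We claim that, for small $p$,
$$H_p\ge\alpha_p+c\min(1,|z-z_p|^2)-Cp\,|b-b_p|^2 . \tag{15}$$
For $z$ in a small fixed ball about $z_0$, the Hessian of $H_p$ in $(z,b)$ differs from that of $H_0$ by $O(p)$. There, (15) follows from Taylor's theorem. Outside the ball, (14) gives $H_0-\Delta_1^*\ge c(1+v^2)$. On the other hand, $|H_p-H_0|\le Cp(1+v^2)$, because $y$, $1/\alpha$, $ax$, $b$ and $g/p$ are bounded and $a\zeta\le C(1+|v|)$. Since $\alpha_p=\Delta_1^*+O(p)$, (15) holds there too.

Finally, let $d=|\bar r-1|+|\bar m-\rho_p|$. The definition of $B$ gives
$$|b(t)-b_p|\le C\Bigl(e^{-t}+d(t)+\int_0^te^{s-t}d(s)\,ds\Bigr).$$
Also $d^2\le C\min(1,|z-z_p|^2)+Cp^2|b-b_p|^2$. Young's convolution inequality then yields, for small $p$,
$$\int_0^T|b-b_p|^2\,dt\le C+C\int_0^T\min(1,|z-z_p|^2)\,dt .$$
For small $p$, integrating (15) therefore gives $\int_0^TH_p\,dt\ge\alpha_pT-C$. By (11) and the bounds on the integrals of $c_3$ and $c_4$,
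$$\int_0^TpA\,dt\ge\alpha_pT-\frac Cp\bigl(1+\ln(1+T)\bigr).$$
This proves (b). $\blacksquare$

### Proof of Lemma 1

*Regular schedules suffice.* Suppose $\Theta(\Lambda)>\theta$, and fix $\epsilon>0$. Choose a large $T$ with $\mathsf EK_T>\theta T$. Keep only the starts in $[0,T]$. Move each start $a$ to $(1+\epsilon)a+\delta V$, where the $V$ are independent with a smooth density on $[0,1]$.

Disjoint updates remain disjoint for all sufficiently small $\delta$. By Fatou's lemma, some $\delta\le1$ gives a continuous intensity under which the expected number of collision-free updates ending by $(1+\epsilon)T+1$ exceeds $\theta T$.

Repeat this intensity with period $(1+2\epsilon)T+1$. The probability that an update from an earlier period survives into a given period is at most
$$\Lambda([0,T])\sum_{k\ge1}\bar F(k\epsilon T)=O\bigl(1/(\epsilon^2T)\bigr).$$
This event is independent of that period's own updates. So the throughput is at least $\theta/(1+2\epsilon)-o(1)$ as $T\to\infty$. Adding a small constant makes the intensity positive, and changes (4) continuously.

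*Lower bound.* The factor $1/p-1/2$ is known from erasure channels without feedback [14]. We include a proof.

Condition on the $n=K_T$ collision-free updates. Their start times cut $[0,T]$ into lengths $\ell_0,\dots,\ell_n$. The area under the age curve is at least half the sum of the squared lengths obtained by cutting only at received updates. Its conditional mean is thus at least $\frac12\ell^{\mathsf T}M\ell$, where $M_{ij}=(1-p)^{|i-j|}$ is positive semidefinite.

For $n\ge1$, the vector $y=(1,p,\dots,p,1)/(2-p)$ satisfies $My=\mathbf 1$. The Cauchy–Schwarz inequality gives
$$\ell^{\mathsf T}M\ell\ge\frac{T^2}{1+np/(2-p)},$$
which also holds for $n=0$. Apply Jensen's inequality in $n$, divide by $2T$, and let $T\to\infty$.

*Upper bound.* Under a regular schedule of period $T_0$, the system regenerates at those multiples of $T_0$ at which it is idle. The probabilities $u_n$ of being idle at $nT_0$ decrease to some $u_\infty>0$, and
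$$u_n-u_\infty\le(\max\lambda)\int_{nT_0}^\infty\bar F(s)\,ds .$$
These differences are summable, because $\mathsf ES^2<\infty$. For a cycle of $\nu$ periods, renewal theory [15, Ch. XIII] gives
$$\sum_{n\ge0}(u_n-u_\infty)=\frac{\mathsf E[\nu(\nu-1)]}{2(\mathsf E\nu)^2},$$
where both sides are finite or infinite together. So the cycle length $X=\nu T_0$ has a finite second moment.

Let $K$ be the number of collision-free updates in a cycle, so that $\Theta=\mathsf EK/\mathsf EX$. A cycle contains a reception with probability $q=\mathsf E[1-(1-p)^K]$, and $q\sim p\,\mathsf EK$ as $p\to0$. The age is at most the time since the start of the last completed cycle that contained a reception. Wald's identity and the renewal-reward theorem give
$$\Delta(\Lambda,p)\le\frac{\mathsf EX^2}{2\,\mathsf EX}+\frac{\mathsf EX}{q}.$$
Hence $p\,\Delta(\Lambda,p)\to1/\Theta$. Together with the lower bound, this shows that $p\Delta_{\rm clock}(p)\to1/\Theta^*$ and $p\Delta_{\rm const}(p)\to1/\Theta_0$. $\blacksquare$
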